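\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\en}{\operatorname{end}}

\title{Depth Cannot Replace Changes of Curvature\\ in Monotonic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting a neural network to non-negative weights is the usual way to make its predictions monotonic and easier to explain. Over Boolean features, such networks realise every monotonic function, with step activations and with ReLU alike. In this paper, we determine when the choice of activation affects their size. A continuous non-decreasing activation can replace the step function at polynomial cost if and only if it is neither convex nor concave. For ReLU, softplus and all other convex or concave activations the cost is exponential, whatever the depth and the weights. This follows from a tight trade-off. We give explicit functions of $N$ features, realised by step networks of polynomial size and depth $O(h)$, for which the smallest network made of $k$ convex or concave stretches of layers has size $N^{\Theta(1+h/k)}$. The results use no complexity assumptions.
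\end{abstract}

\section{Introduction}

Many prediction tasks require that raising a feature never lowers the prediction. The requirement is commonly enforced by using a neural network with non-negative weights and non-decreasing activations \cite{sill,daniels}. It also helps with interpretability, since subset-minimal abductive and contrastive explanations of a monotonic classifier can be found in polynomial time \cite{marques}.

El Harzli, Cuenca Grau and Horrocks \cite{source} drew attention to the role of the activation function in such classifiers. They proved that finding cardinality-minimal explanations is NP-hard with step activations, and proposed a greedy algorithm for \emph{admissible} activations, that is, continuous and non-decreasing ones. They inferred that, unless P $=$ NP, step networks cannot be rewritten in polynomial time with admissible activations. The greedy algorithm is not always optimal, and the inference fails in this generality (see Section~\ref{sec:discussion}). The question behind it remains: \emph{which activations can take the place of the step function in a monotonic classifier, and at what cost in size?}

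Existing results do not answer this question, even for ReLU. Monotonic ReLU networks compute convex functions, so they are not universal approximators \cite{mikulincer}, and they cannot even approximate the maximum of two numbers \cite{bakaev}. The first fact has motivated architectures that mix or alternate convex and concave activations \cite{runje,sartor}. Both facts concern real-valued outputs. Once the output is thresholded, monotonic ReLU networks realise all monotonic Boolean functions.

Exponential size lower bounds are also known, but they measure the cost of forbidding negative weights. Those derived from monotone Boolean or real circuits \cite{pudlak,ggks,mikulincer} hold for step networks. Those derived from extended formulations and tropical circuits \cite{loho,stargalla} allow maximum units, which together with ReLU simulate monotone circuits gate by gate. Finally, the depth lower bounds of Raz and McKenzie \cite{raz} and their extension to real circuits \cite{bonet} apply only to networks with few layers.

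In this paper, we show that the relevant resource is the number of changes of curvature. Call a stretch of consecutive layers a \emph{phase} if its activations, apart from those in its last layer, are all convex or all concave. A ReLU network of any depth is a single phase. We construct functions of $N$ features that have monotone circuits of size $O(N)$ and depth $O(h)$, where $h$ can be as large as a fixed power of $N$. We prove that the least size of a monotonic network with at most $k$ phases realising them is
\[
N^{\Theta(1+h/k)} .
\]
The lower bound allows any depth, arbitrary non-negative real weights, skip connections, and a different activation at every neuron. For $k=1$ it separates step networks exponentially from ReLU networks. To our knowledge, no superpolynomial separation between these two kinds of Boolean classifier was known.

We then show that every admissible activation that is neither convex nor concave simulates step networks at polynomial cost, with no assumption of boundedness or smoothness. This answers the question above for all admissible activations.

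Our lower bound builds on the method of approximations \cite{razborov} and on lifting. Pointers into tables come from \cite{raz}, the removal of atypical inputs node by node from \cite{ggks}, and the use of spread sets from \cite{juntas,alwz,lmmpz}. These tools are usually applied to functions that are hard for monotone circuits, whereas ours is easy for them. The new ingredient is Lemma~\ref{lem:phase}, which limits the progress made by an entire phase independently of its depth.

\section{Preliminaries and Background}

This section describes the networks that we study and the one external result that we use.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $s^+=\relu(s)=\max(s,0)$. The \emph{density} of a subset of a finite set is the fraction of elements that it contains.

\paragraph{Monotonic Networks.} A \emph{monotonic network} has $N$ input features followed by layers of neurons, the last of which consists of one output neuron. Features and neurons are its \emph{nodes}, and its \emph{size} is the number of nodes. For a feature $g$, both $\varphi_g$ and $o_g$ denote its value. A neuron $g$ has pre-activation and output
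\[
\varphi_g=b_g+\sum_f W_{g,f}\,o_f,\qquad o_g=\sigma_g(\varphi_g).
\]
Here $f$ ranges over the features and the neurons of earlier layers, $W_{g,f}\ge0$, $b_g\in\R$, and $\sigma_g:\R\to\R$ is non-decreasing. The prediction is obtained by applying a non-decreasing map $\R\to\{0,1\}$ to the output of the last neuron. The network \emph{realises} $F:\{0,1\}^N\to\{0,1\}$ if its prediction equals $F$ on $\{0,1\}^N$.

The network is \emph{fully connected} (an FCN) if each layer reads only the preceding one and uses a single activation, as in \cite{source}. A \emph{$\sigma$-FCN} uses $\sigma$ throughout, and a \emph{step FCN} uses the indicator function of $[0,\infty)$. Our lower bounds hold for all monotonic networks, and our upper bounds produce monotonic FCNs. Following \cite{source}, an activation is \emph{admissible} if it is continuous and non-decreasing. (Their further condition, differentiability almost everywhere, is then automatic.)

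\begin{definition}
A \emph{phase} is a sequence of consecutive layers such that the activations outside its last layer are all convex or all concave. A network has \emph{at most $k$ phases} if its layers can be partitioned into at most $k$ phases.
\end{definition}

The last layer of a phase may use arbitrary non-decreasing activations. Hence a network has at most $k$ phases whenever fewer than $k$ of its layers contain a non-convex activation.

\paragraph{Monotone Circuits.} A \emph{monotone circuit} is built from variables and constants by $\wedge$ and $\vee$ gates. It is a \emph{formula} if it is a tree. Both kinds of gate are step neurons with non-negative weights. In the other direction, Beimel and Weinreb \cite{beimel} proved that every Boolean function of the form $[\sum_{i=1}^r W_ix_i\ge b]$ with $W_i\ge0$ has a monotone circuit of size $r^{O(1)}$.

\section{Lower Bounds for Networks with Few Phases}\label{sec:lower}

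Throughout this section, $n$ exceeds a sufficiently large absolute constant, $1\le h\le n^{1/7}$, and $m=n^9$.

Let $V$ be a set of \emph{vertices} arranged in levels $V_0,\dots,V_h$. Each vertex is owned by one of two players, Alice and Bob. Level $V_0$ consists of a root $r$ owned by Alice. Every other level has $n$ vertices of each player, so $|V|\le n^{5/4}$. A \emph{position} is a pair $(u,i)\in V\times[m]$.

There is a feature $x_{u,i,v,j}$ for all $0\le\ell<h$, $u\in V_\ell$, $v\in V_{\ell+1}$ and $i,j\in[m]$. The number $N$ of features satisfies $n\le N\le n^{21}$. For $u\in V_\ell$ and $v\in V_{\ell+1}$ define
\[
H_{u,i,v}=
\begin{cases}
\bigvee_{j}(x_{u,i,v,j}\wedge G_{v,j}) & \text{if Alice owns } v,\\
\bigwedge_{j}(x_{u,i,v,j}\vee G_{v,j}) & \text{if Bob owns } v,
\end{cases}
\qquad
G_{u,i}=
\begin{cases}
\bigwedge_{v}H_{u,i,v} & \text{if Alice owns } u,\\
\bigvee_{v}H_{u,i,v} & \text{if Bob owns } u.
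\end{cases}
\]
On level $h$, the empty conjunction is $1$ and the empty disjunction is $0$. Finally, let $F_{n,h}=\bigvee_i G_{r,i}$.

This is a monotone circuit of size $O(N)$ and depth $O(h)$. Copying the features from layer to layer turns it into a monotonic step FCN of size $O(hN)$.

\begin{theorem}\label{th:lower}
Every monotonic network with at most $k$ phases that realises $F_{n,h}$ has size greater than $n^{w}$, where $w=\lfloor (h-2)/k\rfloor-3$.
\end{theorem}

The intuition is as follows. A convex phase can form a disjunction by adding values, but it cannot cap the result. An input that satisfies the disjunction in many ways therefore produces a surplus, which can later make up for a conjunct that is false. The proof constructs rejected inputs that carry such a surplus.

The theorem is trivial for $w\le0$. For the rest of the section, assume $w\ge1$ and fix a network of size at most $n^w$ that contradicts it. Note that $w\le n^{1/7}$.

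\subsection{Accepted and Rejected Inputs}

The possible \emph{labels} of a vertex are the vertices of the next level and a symbol $\bot$, except that the root cannot be labelled $\bot$. A \emph{labelling} gives each vertex one of its possible labels.

A \emph{strategy} of a player is a pair $(p,t)$. The \emph{pointer vector} $p$ assigns $p_u\in[m]$ to each vertex $u$ of that player. The \emph{table} $t$ assigns a possible label $t(u,i)$ of $u$ to each position $(u,i)$ with $u$ owned by the opponent. Strategies $A$ of Alice and $B$ of Bob together supply a pointer at every vertex and a table entry at every position. They thus define the labelling
\[
z(A,B):u\mapsto t(u,p_u).
\]

With the feature $x_{u,i,v,j}$ we associate the four conditions
\[
p_u=i,\qquad t(u,i)=v,\qquad p_v=j,\qquad t(v,j)=\bot .
\]
Each player controls one of the two conditions on $u$ and one of the two on $v$. The input $\mathbf{x}^A$ sets this feature to $1$ exactly when both of Alice's conditions hold. The input $\mathbf{x}^B$ sets it to $0$ exactly when both of Bob's hold. Consequently,
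\begin{equation}\label{eq:feature}
x^A_{u,i,v,j}>x^B_{u,i,v,j}\quad\Longrightarrow\quad z(A,B)\text{ labels $u$ by $v$ and $v$ by $\bot$.}
\end{equation}
We write $\varphi_g(A)$ for the value of $\varphi_g$ on $\mathbf{x}^A$, and likewise for $o_g$ and for $B$.

\begin{lemma}\label{lem:inputs}
For all strategies $A$ and $B$, we have $F_{n,h}(\mathbf{x}^A)=1$ and $F_{n,h}(\mathbf{x}^B)=0$.
\end{lemma}

\begin{proof}
Say that a player \emph{backs} $(u,i)$ if the player owns $u$ and $p_u=i$, or does not own $u$ and $t(u,i)\ne\bot$. We show, from level $h$ towards the root, that $G_{u,i}=1$ on $\mathbf{x}^A$ if Alice backs $(u,i)$. On level $h$ she backs only positions at her own vertices, where $G_{u,i}=1$.

On other levels we need $H_{u,i,v}=1$ for every $v$ if she owns $u$, and for $v=t(u,i)$ otherwise. In both cases her condition on $u$ holds. If she owns $v$, then $j=p_v$ gives $x_{u,i,v,j}=G_{v,j}=1$. If Bob owns $v$, then for each $j$ either $t(v,j)=\bot$ and $x_{u,i,v,j}=1$, or she backs $(v,j)$. So $H_{u,i,v}=1$.

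Dually, $G_{u,i}=0$ on $\mathbf{x}^B$ if Bob backs $(u,i)$. Alice backs one position at the root, and Bob backs all of them.
\end{proof}

\subsection{Resampling Strategies}

We next show that, for typical strategies, any single node constrains the labelling at only a few vertices. All definitions and lemmas in this subsection also apply with the players exchanged and the order on values reversed.

A \emph{cell} $\alpha$ is a partial pointer vector of one player, and $|\alpha|$ is the size of its domain. A non-empty set $X$ of pointer vectors is \emph{$\kappa$-spread over $\alpha$} if all its members extend $\alpha$ and, for every cell $\gamma$ with domain disjoint from $\dom\alpha$, at most $\kappa^{-|\gamma|}|X|$ of them extend $\gamma$. We start with a standard consequence of spreadness.

\begin{lemma}\label{lem:spread}
Let $X$ be a set of Alice's pointer vectors that is $n^6$-spread over $\alpha$, and let $z$ be a labelling. For all of Bob's tables $t$ outside a set of density at most $2^{-2n^3}$, some $p\in X$ satisfies $t(u,p_u)=z(u)$ at all of Alice's vertices $u\notin\dom\alpha$.
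\end{lemma}

\begin{proof}
Let $U$ be the set of these vertices. For uniformly random $t$, the events $t(u,i)=z(u)$ with $u\in U$ are independent and have probability at least $1/(3n)$. The set of positions where they occur can therefore be coupled to contain the union of $2n^3$ independent random sets, each of which includes every position independently with probability $\theta=1/(6n^4)$.

For one such set $Y$, let $Z$ be $\theta^{-|U|}$ times the fraction of $p\in X$ with $(u,p_u)\in Y$ for all $u\in U$. Then $\E Z=1$ and, for independent uniform $p,p'\in X$,
\[
\E Z^2=\E\,\theta^{-|\{u\in U:\,p_u=p'_u\}|}\le\sum_{U'\subseteq U}(\theta n^6)^{-|U'|}=(1+6/n^2)^{|U|}\le2 .
\]
By Cauchy--Schwarz, $Z>0$ with probability at least $1/2$. All the sets fail with probability at most $2^{-2n^3}$.
\end{proof}

A \emph{bundle over $\alpha$} is a set of strategies of one player with two properties. The tables occurring in it have density at least $2^{-n^2}$, and for each such table the pointer vectors paired with it form a set that is $n^7$-spread over $\alpha$.

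\begin{lemma}\label{lem:plant}
Let $K\le n/2$ and $M\le n$. Let $\mathcal X$ be a bundle of Alice over $\alpha$, and let $\mathcal Y_j$ be a bundle of Bob over $\gamma_j$ for $j\in[M]$. Let $z^{ij}$, for $i\in[K]$ and $j\in[M]$, be labellings such that
\begin{enumerate}
\item[(a)] $z^{ij}$ agrees with $z(A,B)$ on $\dom\alpha\cup\dom\gamma_j$ for all $A\in\mathcal X$ and $B\in\mathcal Y_j$; and
\item[(b)] the restriction of $z^{ij}$ to Bob's vertices does not depend on $i$.
\end{enumerate}
Then there are $A_i\in\mathcal X$ and $B_j\in\mathcal Y_j$ with $z(A_i,B_j)=z^{ij}$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Say that a table $t$ of $\mathcal X$ \emph{serves} a table $t'$ of $\mathcal Y_j$ if some $(p',t')\in\mathcal Y_j$ has $t(u,p'_u)=z^{1j}(u)$ at all of Bob's vertices. Choose $t$ uniformly among the tables of $\mathcal X$. By (a) and Lemma~\ref{lem:spread} with the players exchanged, it fails to serve a given $t'$ with probability at most $2^{n^2-2n^3}$. By Markov's inequality and a union bound, some $t$ serves at least half of the tables of every $\mathcal Y_j$. Fix this $t$. Let $T_j$ be the set of tables of $\mathcal Y_j$ that it serves, and let $X$ be the set of pointer vectors paired with $t$.

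For $i=1,\dots,K$ in turn, we choose $p^i\in X$ such that, for every $j$, at least a $2^{-n^2}$ fraction of the tables $t'\in T_j$ satisfy
\begin{equation}\label{eq:match}
t'(u,p^i_u)=z^{ij}(u)\quad\text{at all of Alice's vertices }u .
\end{equation}
We then remove the other tables from $T_j$. Each $T_j$ keeps density at least $2^{-(K+1)n^2-1}\ge2^{-n^3}$.

Suppose that no choice of $p^i$ works. Then for some $j$, the set $X'$ of vectors that fail for $j$ has $|X'|\ge|X|/n$, so it is $n^6$-spread over $\alpha$. The tables that satisfy \eqref{eq:match} with some member of $X'$ form at most an $m^{|V|}2^{-n^2}\le1/2$ fraction of $T_j$. The remaining tables of $T_j$ have density at least $2^{-n^3-1}$, and by (a) they satisfy \eqref{eq:match} on $\dom\alpha$. This contradicts Lemma~\ref{lem:spread}.

Finally, let $A_i=(p^i,t)$. Let $B_j$ consist of a table left in $T_j$ and a pointer vector witnessing that it is served. By \eqref{eq:match} and (b), $z(A_i,B_j)=z^{ij}$.
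\end{proof}

Order the nodes of the network by listing the features and then the neurons layer by layer. The next definition is by recursion along this order.

\begin{definition}
Let $\mathcal A_g$ be the set of Alice's strategies that are regular at all nodes before $g$. A strategy $A=(p,t)$ is \emph{regular at $g$} if $A\in\mathcal A_g$ and $p$ extends a cell $\alpha$ with $|\alpha|\le w$ such that, for every set $\Gamma$ of at most $n$ positions of her table,
\[
\{A'\in\mathcal A_g:\ \varphi_g(A')\ge\varphi_g(A),\text{ and the table of $A'$ agrees with $t$ on $\Gamma$}\}
\]
contains a bundle over $\alpha$. We fix one such $\alpha$ and denote its domain by $I_g(A)$. For Bob, we define $\mathcal B_g$, regularity and $J_g(B)$ in the same way, with $\le$ in place of $\ge$.
\end{definition}

\begin{lemma}\label{lem:regular}
At least half of each player's strategies are regular at all nodes.
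\end{lemma}

\begin{proof}
There are at most $n^w$ nodes. It thus suffices to show that the members of $\mathcal A_g$ that are not regular at $g$ have density at most $n^{-w}/2$ among all of Alice's strategies. Let $\lambda_\alpha(t)$ be the largest $\lambda$ for which
\[
\{p:(p,t)\in\mathcal A_g,\ \varphi_g(p,t)\ge\lambda\}
\]
contains a set that is $n^7$-spread over $\alpha$, or $-\infty$ if there is no such $\lambda$.

Call $(p,t)\in\mathcal A_g$ \emph{isolated} if $\varphi_g(p,t)>\lambda_\alpha(t)$ for all cells $\alpha$ of size at most $w$ that $p$ extends. Fix $t$, and suppose that the set $X$ of vectors $p$ with $(p,t)$ isolated has density greater than $(2/n^2)^w$. Write $X_\alpha$ for the members of $X$ that extend $\alpha$, and choose $\alpha$ maximising $|X_\alpha|(2n^7)^{|\alpha|}$. By maximality, $X_\alpha$ is $2n^7$-spread over $\alpha$. Comparison with the empty cell shows that $X$ has density at most $(2n^7/m)^{|\alpha|}=(2/n^2)^{|\alpha|}$, so $|\alpha|<w$. The $\lceil|X_\alpha|/2\rceil$ members of $X_\alpha$ with the largest values of $\varphi_g$ form an $n^7$-spread set. The one with the least value among them is not isolated, a contradiction. So isolated strategies have density at most $(2/n^2)^w$.

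Call a table $t$ \emph{rare} if, for some $|\alpha|\le w$ and $|\Gamma|\le n$, the set
\[
\{t':\ t'|_\Gamma=t|_\Gamma,\ \lambda_\alpha(t')\ge\lambda_\alpha(t)\}
\]
has density less than $2^{-n^2}$. For fixed $\alpha$, $\Gamma$ and $t|_\Gamma$, all such tables lie in the set belonging to the one with least $\lambda_\alpha$. There are $n^{O(n)}$ choices of these three objects, so rare tables have density at most $n^{O(n)}2^{-n^2}$.

A member of $\mathcal A_g$ that is not isolated and whose table is not rare is regular at $g$. The two densities add up to at most $n^{-w}/2$.
\end{proof}

\begin{lemma}\label{lem:resample}
Let $K\le n/2$ and $Mw\le n$. Let $A$ and $B_1,\dots,B_M$ be regular at $g$, with repetitions allowed. Suppose that the labellings $z^{ij}$ satisfy condition (b) of Lemma~\ref{lem:plant}, and that $z^{ij}$ agrees with $z(A,B_j)$ on $I_g(A)\cup J_g(B_j)$. Then there are $A_1,\dots,A_K\in\mathcal A_g$ and $B'_1,\dots,B'_M\in\mathcal B_g$ such that, for all $i$ and $j$,
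\[
z(A_i,B'_j)=z^{ij},\qquad \varphi_g(A_i)\ge\varphi_g(A),\qquad \varphi_g(B'_j)\le\varphi_g(B_j).
\]
\end{lemma}

\begin{proof}
Let $\alpha$ and $\gamma_j$ be the cells fixed for $A$ and $B_j$ at $g$. Take a bundle for $A$ with $\Gamma$ consisting of the at most $Mw$ positions $(u,\gamma_j(u))$. Take a bundle for each $B_j$ with $\Gamma$ consisting of the positions $(u,\alpha(u))$. Then condition (a) holds, and Lemma~\ref{lem:plant} applies.
\end{proof}

\subsection{The Effect of a Phase}

A \emph{path} of length $\ell$, where $1\le\ell\le h$, is a sequence $P=(v_0,\dots,v_\ell)$ with $v_j\in V_j$. We write $\en(P)=v_\ell$. The labelling $z_P$ labels $v_j$ by $v_{j+1}$ for $j<\ell$, and all other vertices by $\bot$. By \eqref{eq:feature}, if $z(A,B)=z_P$ then $\mathbf{x}^A$ can exceed $\mathbf{x}^B$ only at the last step of $P$. The following definition says that a node which does not see the end of a short path cannot rank $A$ above $B$.

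\begin{definition}
A pair $(A,B)$ \emph{follows $P$ at $g$} if both strategies are regular at $g$, the labellings $z(A,B)$ and $z_P$ agree on $I_g(A)\cup J_g(B)$, and $\en(P)\notin I_g(A)\cup J_g(B)$. A node $g$ is \emph{$D$-safe} if $\varphi_g(A)\le\varphi_g(B)$ whenever $(A,B)$ follows at $g$ a path of length at most $D$.
\end{definition}

We use one observation repeatedly. Suppose that $P$ is a prefix of $Q$, and that the vertices of $Q$ from $\en(P)$ onwards all lie outside $I_g(A)\cup J_g(B)$. Then $(A,B)$ follows $P$ at $g$ if and only if it follows $Q$ at $g$.

\begin{lemma}\label{lem:features}
Every feature is $(h-1)$-safe.
\end{lemma}

\begin{proof}
Let $g$ be the feature $x_{u,i,v,j}$, and let $(A,B)$ follow at $g$ a path of length at most $h-1$. Extend it to a path $Q$ by one vertex outside $I_g(A)\cup J_g(B)\cup\{v\}$. Lemma~\ref{lem:resample} with $K=M=1$ gives $A'$ and $B'$ with $z(A',B')=z_Q$. Since $\en(Q)\ne v$, \eqref{eq:feature} gives $\varphi_g(A')\le\varphi_g(B')$. Hence $\varphi_g(A)\le\varphi_g(B)$.
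\end{proof}

We now come to the main lemma.

\begin{lemma}\label{lem:phase}
Let $D\ge1$ and $D+w+3\le h$. If all nodes before a phase are $(D+w+3)$-safe, then all neurons of the phase are $D$-safe.
\end{lemma}

\begin{proof}
We treat a convex phase. The concave case follows by exchanging the players and negating all values, which replaces each activation $\sigma$ by $s\mapsto-\sigma(-s)$ and keeps the weights. The argument does not use who owns the root.

Call the nodes before the phase \emph{sources}, and let $d=5w^2$. Let $I$ be a set of at most $w$ of Alice's vertices. A \emph{probe} for $I$ is a rooted tree of paths with the following properties.
\begin{itemize}
\item Its paths end in pairwise distinct vertices of Alice, and the top path has length at most $D+1$.
\item Each inner path ends in $I$ and has between $d-w$ and $d$ children, each extending it by one vertex.
\item Each leaf ends outside $I$.
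\end{itemize}
A probe has at most $w$ inner paths. It therefore has at most $wd$ leaves, each of length at most $D+w+1$. Its \emph{leaf distribution} is obtained by starting at the top and repeatedly moving to a uniformly random child.

We prove the following claim for the neurons $g$ of the phase, by induction on their layer.

\medskip
\noindent\textbf{Claim.} \emph{Let $A$ be regular at $g$, and let $\tau$ be a probe for $I_g(A)$ with leaf distribution $\pi$. For each leaf $P$, let $(A,B_P)$ follow $P$ at $g$. Let $(A,B_*)$ follow at $g$ a path $P_*$ of length at most $D+w+2$ that ends in a vertex of Alice. Then}
\begin{equation}\label{eq:claim}
2\varphi_g(A)\le\varphi_g(B_*)+\E_{P\sim\pi}\,\varphi_g(B_P).
\end{equation}

The claim implies the lemma. If $(A,B)$ follows a path of length at most $D$, extend the path by a vertex of Alice outside $I_g(A)$. Use the result both as a probe with a single path and as $P_*$, with $B$ in both roles. Then \eqref{eq:claim} reads $\varphi_g(A)\le\varphi_g(B)$.

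\medskip
\noindent\emph{Step 1: resampling.} Write $I=I_g(A)$ and $K=2(w+1)$. Extend each leaf $P$ of $\tau$ in $d$ ways by one vertex of Alice. Choose the new vertices outside $I$, distinct from each other, and distinct from the ends of the paths in $\tau$. This is possible because only $O(w^5)$ vertices are involved. Let $\mathcal Q$ be the set of these extensions. For an extension $Q$ of $P$, put $\mu(Q)=\pi(P)/d$ and $B_Q=B_P$. Thus $\mu$ is a distribution on $\mathcal Q$.

Let $\mathcal Q^+$ consist of $\mathcal Q$ and, as a separate element, $P_*$ with its strategy $B_*$. Extend each $Q\in\mathcal Q^+$ to paths $Q^1,\dots,Q^K$ by appending, one to each, $K$ distinct vertices of \emph{Bob}. These paths have length at most $D+w+3$.

The labelling $z_{Q^i}$ differs from that of the original path ($P$ or $P_*$) only at vertices of Alice outside $I$. Also $w|\mathcal Q^+|\le w(wd^2+1)\le n$. So Lemma~\ref{lem:resample} gives strategies $A_1,\dots,A_K$ and $B'_Q$ for $Q\in\mathcal Q^+$, all regular at every node before $g$, such that
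\begin{equation}\label{eq:resampled}
z(A_i,B'_Q)=z_{Q^i},\qquad\varphi_g(A_i)\ge\varphi_g(A),\qquad\varphi_g(B'_Q)\le\varphi_g(B_Q).
\end{equation}
The labellings $z_{Q^i}$ and $z_Q$ differ only at $\en(Q)$. Hence, for every node $f$ before $g$:
\begin{enumerate}
\item[(i)] if $\en(Q)\notin I_f(A_i)$, then $(A_i,B'_Q)$ follows $Q$ at $f$;
\item[(ii)] if $\en(Q^i)\notin J_f(B'_Q)$, then $(A_i,B'_Q)$ follows $Q^i$ at $f$.
\end{enumerate}

\noindent\emph{Step 2: comparing Bob's strategies with a single $A_i$.} Let $f$ be a source, or a neuron of the phase in a layer before that of $g$. Fix $i$ and write $I'=I_f(A_i)$. Define a distribution $\nu=\nu_{f,i}$ on $\mathcal Q$ by drawing $P\sim\pi$ and then a uniformly random extension of $P$ that ends outside $I'$. At most $w$ of the $d$ extensions are excluded, and $d\ge w(w+1)$, so
\begin{equation}\label{eq:nu}
\nu\le\frac{d}{d-w}\,\mu\le\frac{w+1}{w}\,\mu .
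\end{equation}
If $f$ is a source, then (i), safety and the monotonicity of activations give
\begin{equation}\label{eq:source}
o_f(A_i)\le\E_{Q\sim\nu}\,o_f(B'_Q).
\end{equation}
If $f$ belongs to the phase, we show that
\begin{equation}\label{eq:inner}
\varphi_f(A_i)\le\E_{Q\sim\nu}\,\varphi_f(B'_Q).
\end{equation}

Attach the paths in the support of $\nu$ to $\tau$, and then cut each branch at its first path that ends outside $I'$. The result is a probe $\tau'$ for $I'$. Let $\pi'$ be its leaf distribution. A path $Q\sim\nu$ has exactly one leaf of $\tau'$ as a prefix (possibly $Q$ itself), and this leaf is distributed as $\pi'$.

For a leaf $P'$ of $\tau'$, let $\mathcal Q(P')$ be the set of paths in the support of $\nu$ that have prefix $P'$ and avoid $I'$ from $\en(P')$ onwards. These sets are disjoint, and
\[
\nu(\mathcal Q(P'))\ge\pi'(P')/2 .
\]
Indeed, if $P'$ is not an inner path of $\tau$, then every path in the support with prefix $P'$ qualifies. Otherwise, a random child of $P'$ ends outside $I\cup I'$ with probability at least $1-2w/(d-w)\ge1/2$. Such a child is a leaf of $\tau$, and the one remaining step avoids $I'$ by the definition of $\nu$.

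Let $\beta_{P'}$ be the minimum of $\varphi_f(B'_Q)$ over $\mathcal Q(P')$, and let $\beta_*$ be its minimum over the support of $\nu$. By (i) and the observation on prefixes, $\beta_{P'}$ is attained by a strategy that, paired with $A_i$, follows $P'$ at $f$. By (i), $\beta_*$ is attained by one that follows a member of $\mathcal Q$. The claim for $f$ therefore gives $2\varphi_f(A_i)\le\beta_*+\E_{\pi'}\beta_{P'}$. Hence
\[
\E_{\nu}\,\varphi_f(B'_Q)\ \ge\ \beta_*+\sum_{P'}\frac{\pi'(P')}{2}(\beta_{P'}-\beta_*)\ =\ \frac{\beta_*+\E_{\pi'}\beta_{P'}}{2}\ \ge\ \varphi_f(A_i),
\]
which is \eqref{eq:inner}.

\medskip
\noindent\emph{Step 3: comparing Bob's strategies with all the $A_i$ together.} For each source $f$, let $c_f=\min_{Q\in\mathcal Q^+}o_f(B'_Q)$. Every quantity $\Phi$ computed in the phase is a non-decreasing function of the outputs of the sources. Write $\Phi(\mathbf c)$ for its value when these outputs are set to $c_f$. Then $\Phi(\mathbf c)\le\Phi(B'_Q)$ for all $Q\in\mathcal Q^+$. We show that
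\begin{equation}\label{eq:surplus}
\sum_{i=1}^K\bigl(\Phi(A_i)-\Phi(\mathbf c)\bigr)^+\le(w+1)\,\E_{Q\sim\mu}\bigl(\Phi(B'_Q)-\Phi(\mathbf c)\bigr)
\end{equation}
holds for the outputs of the sources and is preserved, with no loss, up to $\Phi=\varphi_g$.

Let $\Phi=o_f$ for a source $f$. Apply (ii) and safety to a path $Q$ that attains $c_f$. Since $|J_f(B'_Q)|\le w$, at most $w$ terms on the left of \eqref{eq:surplus} are non-zero. By \eqref{eq:source} and \eqref{eq:nu}, each is at most $\frac{w+1}{w}\E_\mu(o_f(B'_Q)-c_f)$. So \eqref{eq:surplus} holds.

Adding a bias does not affect \eqref{eq:surplus}. Non-negative linear combinations preserve it, because $s\mapsto s^+$ is subadditive and positively homogeneous.

It remains to pass from $\varphi_f$ to $o_f$ for a neuron $f$ of the phase in a layer before that of $g$. Put
\[
a_i=(\varphi_f(A_i)-\varphi_f(\mathbf c))^+,\qquad b=\varphi_f(B'_Q)-\varphi_f(\mathbf c)\ge0,
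\]
where $b$ is a function of $Q$. We know that $\sum_ia_i\le(w+1)\E_\mu b$. We show that, for every $\theta\ge0$,
\begin{equation}\label{eq:hinge}
\sum_i(a_i-\theta)^+\le(w+1)\,\E_\mu(b-\theta)^+ .
\end{equation}
If at least $w+1$ of the $a_i$ exceed $\theta$, the left side is at most
\[
\sum_ia_i-(w+1)\theta\le(w+1)\,\E_\mu(b-\theta),
\]
and \eqref{eq:hinge} follows. Otherwise the left side has at most $w$ non-zero terms. By \eqref{eq:inner} and \eqref{eq:nu}, each of them satisfies
\[
a_i-\theta\le\E_{\nu_{f,i}}(b-\theta)^+\le\frac{w+1}{w}\,\E_\mu(b-\theta)^+,
\]
and \eqref{eq:hinge} follows again.

The function $\psi(s)=\sigma_f(\varphi_f(\mathbf c)+s)-\sigma_f(\varphi_f(\mathbf c))$ is convex and non-decreasing, with $\psi(0)=0$. By linear interpolation, on the finitely many values of the $a_i$ and of $b$ it agrees with a non-negative combination of functions $(s-\theta)^+$ with $\theta\ge0$. Thus \eqref{eq:hinge} gives $\sum_i\psi(a_i)\le(w+1)\E_\mu\psi(b)$, which is \eqref{eq:surplus} for $o_f$.

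\medskip
\noindent\emph{Step 4: conclusion.} Apply \eqref{eq:surplus} to $\varphi_g$. With \eqref{eq:resampled} and $K=2(w+1)$, we obtain
\[
2\bigl(\varphi_g(A)-\varphi_g(\mathbf c)\bigr)\le\E_{P\sim\pi}\,\varphi_g(B_P)-\varphi_g(\mathbf c).
\]
Since $\varphi_g(\mathbf c)\le\varphi_g(B'_{P_*})\le\varphi_g(B_*)$, this implies \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We have $h-1-k(w+3)\ge1$. By Lemma~\ref{lem:features} and at most $k$ applications of Lemma~\ref{lem:phase}, the output neuron $g$ is $1$-safe.

By Lemma~\ref{lem:regular}, for each player at least a third of the tables form an everywhere regular strategy with at least a quarter of the pointer vectors. A set of pointer vectors of density at least $1/4$ is $n^7$-spread over the empty cell. So each player's everywhere regular strategies contain a bundle over the empty cell.

Choose distinct vertices $v_1,\dots,v_{w+1}\in V_1$ of Alice. Lemma~\ref{lem:plant} gives everywhere regular $A$ and $B_1,\dots,B_{w+1}$ with $z(A,B_j)=z_{(r,v_j)}$. Some $v_j$ lies outside $I_g(A)$. Then $(A,B_j)$ follows $(r,v_j)$ at $g$, so $\varphi_g(A)\le\varphi_g(B_j)$. The prediction is a non-decreasing function of $\varphi_g$, and this contradicts Lemma~\ref{lem:inputs}.
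\end{proof}

\section{Achieving Succinctness}\label{sec:upper}

We now show that Theorem~\ref{th:lower} is tight in two senses. Its exponent is optimal up to a constant factor, and convexity and concavity are the only obstacles to replacing the step function.

\subsection{A Matching Upper Bound}

A single ReLU phase can evaluate a formula by simulating the corresponding series-parallel switching network. Splitting the circuit for $F_{n,h}$ into $k$ parts then gives the following bound.

\begin{theorem}\label{th:tight}
Let $n$ be sufficiently large, $1\le h\le n^{1/7}$ and $k\ge1$. The least size of a monotonic network with at most $k$ phases that realises $F_{n,h}$ is $N^{\Theta(1+h/k)}$, with absolute implied constants. The upper bound holds for FCNs with activations $\relu$ and $s\mapsto\min(s,1)$.
\end{theorem}

\begin{proof}
The size is at least $N$, and by Theorem~\ref{th:lower} it is at least $n^{h/k-6}$. Since $n\ge N^{1/21}$, the lower bound follows.

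For a monotone formula $\Psi$ with binary gates and a value $s\in[0,1]$, define
\[
R_x(s)=\relu(s+x-1),\quad R_{\Psi\wedge\Psi'}(s)=R_{\Psi'}(R_\Psi(s)),\quad R_{\Psi\vee\Psi'}(s)=\tfrac12R_\Psi(s)+\tfrac12R_{\Psi'}(s),
\]
where $x$ is a variable or a constant. If $\Psi$ has $L$ leaves, then $R_\Psi$ is a ReLU network with non-negative weights and $O(L)$ neurons. By induction, on each Boolean input $R_\Psi(s)=\lambda s$, where $\lambda=0$ if $\Psi$ is false and $2^{-L}\le\lambda\le1$ if it is true. So $\min(2^LR_\Psi(1),1)$ is the truth value of $\Psi$.

Split the levels $0,\dots,h-1$ into at most $k$ groups of at most $\lceil h/k\rceil$ consecutive levels, and process the groups towards the root. Each gate $G_{u,i}$ on the level of a group nearest the root is a formula of size $n^{O(1+h/k)}$ in the features and the results of the previous group. In the last group, the same holds for $F_{n,h}$.

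Evaluate these formulas in parallel with ReLU layers followed by one layer with activation $\min(s,1)$. This is one phase per group. Non-negative values can be copied through ReLU layers, and Boolean values through both kinds of layer. The network can therefore be made an FCN with at most a quadratic increase in size.
\end{proof}

\subsection{Activations that Are Neither Convex nor Concave}

A bounded non-constant activation resembles a step when its argument is scaled up. Activations such as $s^3$ or $\sinh s$ do not, and need a different argument. The quantity $S$ in the next proof is one sixth of the classical Schwarzian derivative.

\begin{lemma}\label{lem:sign}
Let $\sigma$ be admissible and neither convex nor concave. There is a finite composition $R$ of functions of the form
\begin{equation}\label{eq:layer}
s\mapsto c_0+\textstyle\sum_jc_j\,\sigma(a_js+b_j),\qquad a_j,c_j\ge0\ \text{ for } j\ge 1,
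\end{equation}
such that $|R(s)-\operatorname{sign}(s)|\le1/4$ whenever $1/2\le|s|\le4$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closure of the finite sums \eqref{eq:layer} under locally uniform convergence. It is closed under non-negative linear combinations, and under composition on either side with increasing affine maps. By Riemann sums, it contains the convolution $\eta$ of $\sigma$ with any smooth, compactly supported probability density.

Take the density concentrated so close to $0$ that $\eta$ is still neither convex nor concave. If $\eta'(s_0)>0$ and $\lambda>0$, then
\[
\eta_{s_0,\lambda}(s)=\frac{\eta(s_0+\lambda s)-\eta(s_0)}{\lambda\,\eta'(s_0)}
\]
belongs to $\mathcal K$. Letting $\lambda\to0$ shows that $\mathcal K$ contains the identity. After adding the identity to $\eta$, we may assume that $\eta'>0$ everywhere, while $\eta''$ takes both signs.

For a smooth function $\chi(s)=s+as^2+bs^3+O(s^4)$, put $a(\chi)=a$ and $S(\chi)=b-a^2$. Both quantities are additive under composition. With $q=(\eta')^{-1/2}$, differentiation gives
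\[
a(\eta_{s_0,\lambda})=\lambda\,\frac{\eta''(s_0)}{2\eta'(s_0)},\qquad S(\eta_{s_0,\lambda})=-\lambda^2\,\frac{q''(s_0)}{3q(s_0)} .
\]
The function $q$ is positive and non-constant on $\R$, so it is not concave. Hence $S(\eta_{s_0,1})<0$ for some $s_0$.

If $a(\eta_{s_0,1})\ne0$, choose $s_1$ and $\lambda>0$ with $a(\eta_{s_1,\lambda})=-a(\eta_{s_0,1})$, and compose $\eta_{s_0,1}$ with $j$ copies of $\eta_{s_1,\lambda/j}$. This cancels the quadratic term and changes $S$ by $O(1/j)$. In either case we obtain a finite composition of members of $\mathcal K$ of the form
\[
\chi(s)=s-\gamma s^3+O(s^4),\qquad\gamma>0 .
\]

For small $\delta>0$ and $0<|s|\le\delta$, the iterates $\chi^j(s)$ keep their sign and tend to $0$. Since $\chi(s)^{-2}=s^{-2}+2\gamma+O(|s|)$, we have $\chi^j(s)^{-2}/j\to2\gamma$. Thus $\sqrt{2\gamma j}\,\chi^j(\delta s/4)$ tends to $\operatorname{sign}(s)$ for $0<|s|\le4$. By monotonicity, the convergence is uniform on $1/2\le|s|\le4$. Fix $j$ for which the error is at most $1/8$, and replace each member of $\mathcal K$ in this composition by a sufficiently close function of the form \eqref{eq:layer}.
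\end{proof}

\begin{theorem}\label{th:dichotomy}
Let $\sigma$ be an admissible activation.
\begin{enumerate}
\item If $\sigma$ is neither convex nor concave, then every Boolean function realised by a monotonic step FCN of size $s$ is realised by a monotonic $\sigma$-FCN of size $O_\sigma(s^{C})$, for an absolute constant $C$.
\item If $\sigma$ is convex or concave, then there are monotonic step FCNs of arbitrarily large size $s$ such that every monotonic $\sigma$-FCN realising the same function has size $2^{s^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the second statement, take $h=\lfloor n^{1/7}\rfloor$ and $k=1$ in Theorem~\ref{th:lower}.

For the first, replace each step neuron by the monotone circuit of \cite{beimel}. Make all gates binary, and arrange them in layers by inserting gates $y\wedge y$. The circuit has polynomial size.

Represent true and false by numbers within $1/4$ of $1$ and $-1$, starting from $2x-1$ for each feature $x$. If $y$ and $y'$ are such numbers, then $|y+y'\pm1|\in[1/2,4]$. So, for $R$ as in Lemma~\ref{lem:sign}, $R(y+y'-1)$ and $R(y+y'+1)$ represent their conjunction and disjunction. Consecutive affine maps merge into one with non-negative coefficients. Each gate thus costs a fixed number of neurons and layers.

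Finally, choose $s_-<s_+$ with $\sigma(s_-)<\sigma(s_+)$. Feed the result to the output neuron through the increasing affine map that sends $\pm3/4$ to $s_\pm$, and classify with a threshold between $\sigma(s_-)$ and $\sigma(s_+)$.
\end{proof}

\section{Discussion and Further Implications}\label{sec:discussion}

Theorem~\ref{th:dichotomy} both confirms and corrects the conclusion of \cite{source} on rewriting step networks. For monotonic ReLU networks that conclusion holds in a stronger form: no small equivalent network need exist, whether or not P $=$ NP. For other admissible activations, rewriting can be easy. For example, once the rational parameters of a step FCN are scaled to integers, each step can be replaced by $\min(1,(s+1)^+)$ on Boolean inputs.

The discrepancy comes from Lemma~1 of \cite{source}, whose inductive step treats a coefficient that depends on the hidden neuron as if it did not. For a concrete case, consider
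\[
3\,\relu(x_1+x_2-1)+\relu(x_3)
\]
with prediction threshold $2$, at the input $(0,0,0)$. The greedy algorithm of \cite{source} selects the third feature first and returns all three features, although $\{1,2\}$ is a contrastive explanation. The hardness results of \cite{source} are unaffected, and our proofs use no result from that paper.

Our results also bear on the design of monotonic models. A constant number of layers with alternating convex and concave activations suffices for universal approximation \cite{sartor}. Theorem~\ref{th:tight} shows that succinctness demands more. A polynomial-size network for $F_{n,h}$ needs $\Omega(h)$ phases, which can be a fixed power of the number of features. Adding a few saturating layers to a deep ReLU model, or placing a deep concave model on top of a deep convex one, leaves the size exponential.

Convexity of the function computed by the network is not the cause. On Boolean values, $\relu(y+y'-1)$ and $\max(y,y')$ compute conjunction and disjunction. Hence $F_{n,h}$ is the threshold of a convex function computed with non-negative weights by $O(N)$ ReLU and maximum units. Bakaev et al.\ \cite{bakaev} proved that monotonic ReLU networks cannot approximate a maximum unit. Theorem~\ref{th:lower} shows that removing such units has exponential cost even when the whole network may be redesigned and only its Boolean predictions must be kept.

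\section{Conclusion and Future Work}

We have characterised the admissible activations that can replace the step function in monotonic Boolean classifiers at polynomial cost, and proved a tight trade-off between size and the number of phases. For the functions $F_{n,h}$, an arbitrarily deep convex or concave stretch of layers can do no better, up to a polynomial, than unfold its part of the circuit into formulas.

Our bounds are asymptotic and concern exact realisation, and we have not optimised the exponents. It would be useful to know whether similar bounds hold when a small fraction of inputs may be misclassified. Another direction is to allow negative weights on the features, as in input-convex networks. The construction in Theorem~\ref{th:tight} then evaluates arbitrary Boolean formulas, so a superpolynomial lower bound for that model would also be one for formula size.

\end{document}
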